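# Sphere Packing and the High-Rate Limits of Distributed Matching and One-Shot Compression with Gaussian Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching lemmas for Poisson, importance and ensemble rejection sampling give one-shot distributed compression schemes, but they do not say how well the best scheme can do. We answer this at high rate, over all one-way schemes with $M$ messages, when the source lies in $\mathbb R^d$ with $d$ fixed and the decoder observes it in Gaussian noise of variance $\sigma^2$. Let $\kappa_d$ be the largest density of a point set whose mutual distances are at least one. If the encoder must sample exactly from $\mathcal N(x,\tau^2I)$, the least worst-case mismatch probability is $\exp\big(-(1+o(1))\frac{\pi\tau^2}{4\sigma^2}(\kappa_dM)^{2/d}\big)$. For mean squared error, we extend Zador's quantization theorem to Wyner–Ziv coding. For every source density with a finite moment of order above two, we find the optimal distortion up to a factor $1+o(1)$, uniformly in $\sigma$. For a Gaussian source, we also determine it within universal constant factors for all $d$, $M$ and $\sigma$. For that source, the random hashing used with matching lemmas limits the decay of distortion to $M^{-2/(d+2)}$, while the optimal exponent is $2/d$.

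## 1 Introduction

In distributed matching, an encoder observes $X$ and draws a sample $Y_A$ from a prescribed conditional distribution. A decoder with correlated side information $X'$ receives one of $M$ messages and tries to output the same sample. This gives a one-shot approach to Wyner–Ziv compression [4], in which a vector of modest dimension is coded on its own.

The benchmark for this task is the Poisson Matching Lemma (PML) [2]. The importance matching lemma (IML) [3] approaches it with finitely many proposals. Phan and Khisti [1] approach it with exact samples, using ensemble rejection sampling (ERS), and test their scheme on four-dimensional truncated Gaussian vectors with strongly correlated side information. All of these are achievability results. They leave open whether the benchmark is close to optimal for such a source, and how much of the Wyner–Ziv gain any low-dimensional scheme can obtain.

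We settle both questions at high rate for Gaussian side information. Our converse bounds rest on a constraint that holds for every decoder: the inputs that one message serves accurately must form tight clusters that lie far apart. Each message therefore defines a sphere packing. In the other direction, the translates of an optimal packing can be combined into a hash with asymptotically no waste.

Our contributions are the following.

1. For exact Gaussian sampling in fixed dimension, we find the optimal mismatch exponent, including its constant. Mismatch probability $\varepsilon$ costs $\frac d2\ln\ln(1/\varepsilon)+O(1)$ nats, compared with $\ln(1/\varepsilon)$ in the PML bound.
2. We prove a Zador theorem with side information for source densities with a moment of order above two. One formula covers all noise levels. It shows that a fixed noise level gives no asymptotic gain at all. For entropy-coded messages and finite differential entropy, we find the exact constants in the two extreme regimes.
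3. For a Gaussian source, we determine the one-shot distortion within universal constants in every dimension and at every rate. We also show that random hashing, with a header of bounded entropy, needs asymptotically at least $1+2/d$ times the optimal rate.

## 2 Related Work

*Channel Simulation and Matching.* The compression schemes of [1, 2, 3] attach an independent uniform hash to each proposal. They apply to very general distributions, whereas our schemes use the geometry of $\mathbb R^d$. Rowan, Phan and Khisti [8] simulate discrete-input channels exactly with a fixed number of shared samples. Our sampler is a stratified version of the layered construction of Wilson [9] and of Hegazy and Li [10].

*Distributed Compression.* The closest work concerns nested lattice codes [11], analyzed at high rate by Servetto [12], Liu et al. [13] and Ling et al. [14]. These codes already combine a good quantizer with a good packing, and [13] shows that their gap to the Wyner–Ziv limit grows with the rate. Those results concern particular code families, while our lower bounds hold for all codes. The high-rate theory of [15] assumes an ideal Slepian–Wolf code, and second-order results [16, 17] let the blocklength grow, so neither treats a fixed dimension. Ozyilkan et al. [18] observed that learned one-shot compressors form bins. Lemma 5.3 shows that accurate decoding forces such a clustered structure.

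*Tools.* We use the quantization theorems of [5, 6, 7]. Graph coloring for side information goes back to Witsenhausen [19], and Lemma 5.1 adapts a planar coloring result of McDiarmid and Reed [20]. Inequality (5) is a Le Cam two-point bound. The logarithmic penalty that it produces is of the same kind as the price of superefficiency found by Brown and Low [21].

## 3 Problem Setup

Logarithms are natural, and $Q$ is the standard Gaussian tail function. The source is $X\in\mathbb R^d$. The side information is
$$X'=X+\sigma Z,\qquad Z\sim\mathcal N(0,I_d)\text{ independent of }X.$$
The parties share randomness $W$, independent of $(X,Z)$. The encoder forms a message $V$ from $(X,W)$ and private randomness. The decoder outputs $g(V,W,X')$, with its own randomness included in $W$. There is no feedback.

### 3.1 Distributed Matching With Communication

Here $V\in\{1,\dots,M\}$. The encoder also outputs $Y_A$, which must have law $\mathcal N(x,\tau^2I_d)$ for every input $x$. The decoder's output is $Y_B$. We define
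$$\varepsilon^*(M)=\inf_{\text{schemes}}\ \sup_{x\in\mathbb R^d}\Pr(Y_A\ne Y_B\mid X=x).$$

### 3.2 Lossy Compression with Side Information

Let $X$ have density $f$. We write $D^*(M,\sigma)$ for the infimum of $\mathbb E\|X-g(V,W,X')\|^2$ over schemes with $M$ messages. We write $D^{\rm e}(M,\sigma)$ for the infimum over schemes with a discrete message satisfying $H(V|W)\le\ln M$. Thus $D^{\rm e}\le D^*$.

**Definition 3.1.** The density $f$ satisfies the *moment condition* if $\mathbb E\|X\|^{2+\alpha}<\infty$ for some $\alpha>0$.

### 3.3 Packing and Quantization Constants

A set is *$r$-separated* if its distinct points are at distance at least $r$. Let $\mathsf P(L)$ be the largest size of a $1$-separated subset of $[0,L]^d$. The limit
$$\kappa_d=\lim_{L\to\infty}\mathsf P(L)/L^d \tag{1}$$
is the optimal sphere packing density divided by the volume of a ball of diameter one.

Write $\|f\|_*=(\int f^{d/(d+2)})^{(d+2)/d}$. Zador's theorem [5], [6, Theorem 6.2] states that, under the moment condition,
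$$\lim_{N\to\infty}N^{2/d}\inf_{|C|\le N}\int f(x)\operatorname{dist}(x,C)^2dx=J_d\|f\|_*<\infty. \tag{2}$$
By homogeneity, $f$ need not be normalized. The constant $J_d>0$ also satisfies, for every cube $B$ of side $s$ and every finite set $C$,
$$s^{-d}\int_B\operatorname{dist}(x,C)^2dx\ge J_d\,s^2|C|^{-2/d}. \tag{3}$$

Suppose also that the differential entropy $h(X)$ is finite. Gray, Linder and Li [7] show that the least distortion of a quantizer with entropy at most $\ln N$ is $(1+o(1))J_d^{\rm e}e^{2h(X)/d}N^{-2/d}$, for a constant $J_d^{\rm e}>0$. In their equivalent Lagrangian form, as $\Delta\to0$,
$$\inf_{\hat X}\Big[\frac d2\Big(\frac{\mathbb E\|X-\hat X\|^2}{\Delta^2}-1\Big)+H(\hat X)\Big]=h(X)+\frac d2\ln\frac{J_d^{\rm e}}{\Delta^2}+o(1). \tag{4}$$
The infimum may include randomized discrete $\hat X$. Indeed, mapping $x$ to a minimizer $c$ of $d\|x-c\|^2/(2\Delta^2)-\ln\Pr(\hat X=c)$ does no worse.

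## 4 Random Hashing

We begin with the limits of the existing approach.

**Sample Selection.** Call a scheme *randomly hashed* if $W=(W_0,V_1,V_2,\dots)$, where the $V_i$ are independent uniform elements of $\{1,\dots,M\}$, independent of $W_0$. The encoder chooses an index $K$ and a discrete header $L$ without looking at the $V_i$, and sends $(L,V_K)$. The decoder is arbitrary. This covers the PML and IML schemes, which have no header. It also covers the feedback-free ERS scheme of [1], whose header is the batch index.

**Proposition 4.1.** *Consider a randomly hashed scheme.*

*(a) Suppose that $Y_A=Y_K$ for distinct proposals $Y_1,Y_2,\dots$ determined by $W_0$. Let $\varepsilon_0$ be the least mismatch probability of a decoder that sees only $(X',W_0,L)$. Then $\Pr(Y_A\ne Y_B)\ge\varepsilon_0/M$.*

*(b) If $X\sim\mathcal N(0,I_d)$ and $H(L)\le h_0$, the mean squared error is at least*
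$$c(d,h_0)\,\frac{\sigma^2}{1+\sigma^2}\,M^{-2/(d+2)},\qquad c(d,h_0)>0.$$

*Proof.* See Appendix A.

Part (b) holds for every selection rule, so a better sampler cannot remove this loss.

## 5 Hashing with Sphere Packings

### 5.1 Building Blocks

**Hash.** We cut space into cubes and color them so that equal colors are far apart.

**Lemma 5.1.** *Fix $d$ and $\epsilon>0$. If $s/r$ is small enough, the cubes of a grid of side $s$ can be colored with at most $(1+\epsilon)r^d/(\kappa_ds^d)$ colors, so that distinct cubes of the same color are at distance at least $r$.*

**Sample Selection.** To describe a sample within its cube, we need few possible outputs for *every* value of $W$.

**Lemma 5.2.** *For each $\epsilon>0$ there are $s_0$ and a random map $q:\mathbb R\to\mathbb R$ with $q(x)\sim\mathcal N(x,1)$ for every $x$. Every realization of $q$ takes at most $(1+\epsilon)s/\sqrt{2\pi}$ values on any interval of length $s\ge s_0$.*

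**Structure of a Decoder.** For the converse bounds, we fix the message and the shared randomness.

**Lemma 5.3.** *Let $g:\mathbb R^d\to\mathbb R^d$ be measurable, and put $e(x)=\mathbb E\|g(x+\sigma Z)-x\|^2$. Any points $x,\tilde x$ at distance $t$ satisfy*
$$t^2\,Q\big(t/(2\sigma)\big)\le e(x)+e(\tilde x). \tag{5}$$
*For $0<a\le\sigma/6$, put $r_a=2\sigma Q^{-1}(2a^2/\sigma^2)-6a$. There is an $r_a$-separated set $C$ such that*
$$\operatorname{dist}(x,C)\le\sqrt{e(x)}+8a^2/\sigma\qquad\text{whenever }e(x)\le a^2.$$

The three lemmas are proved in Appendix B.

### 5.2 Distributed Matching Probabilities

The encoder applies the sampler to each coordinate. It sends the color of the cube containing $X$, and the rank of $Y_A$ among the possible outputs on that cube. The decoder selects the cube of that color nearest to $X'$. To state the performance, put
$$\omega=(2\pi\tau^2)^{-d/2},\qquad \rho=\tfrac12(\kappa_dM/\omega)^{1/d}.$$

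**Theorem 5.4.** *For each $d$ and $\eta\in(0,1)$ there are $M_0$ and $c>0$ such that, for all $M\ge M_0$ and all $\tau,\sigma>0$,*
$$c\,Q\big((1+\eta)\rho/\sigma\big)\le\varepsilon^*(M)\le\Pr\big(\sigma\|Z\|\ge(1-\eta)\rho\big).$$
*The lower bound also holds for the average mismatch under any source density $f$, provided that $\rho\le\rho_0(f,\eta)$. In particular, if $d$ is fixed, $M\to\infty$ and $\rho/\sigma\to\infty$, then*
$$-\ln\varepsilon^*(M)\sim\frac{\pi\tau^2}{4\sigma^2}(\kappa_dM)^{2/d}.$$

*Proof.* See Appendix C.

For fixed $d,\tau,\sigma$, the least rate that achieves mismatch $\varepsilon\to0$ is therefore
$$\ln M=\frac d2\ln\ln\frac1\varepsilon+\frac d2\ln\frac{4\sigma^2}{\pi\tau^2}-\ln\kappa_d+o(1).$$

### 5.3 Lossy Compression with Side Information

Zador's formula optimizes over the density of codewords when each message names one point. With side information, a message can name a whole packing.

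Let $\Lambda(r)$ be the set of intensity functions of random $r$-separated sets. That is, $\lambda\in\Lambda(r)$ if some random $r$-separated set $\Pi$ has $\mathbb E|\Pi\cap A|=\int_A\lambda$ for all Borel sets $A$. Define
$$\Phi_f(r)=\inf_{\lambda\in\Lambda(r)}\int f(x)\lambda(x)^{-2/d}dx,$$
with $0\cdot\infty=0$. The relevant separation is
$$r=r(M,\sigma)=4\sigma\sqrt{(\ln M)/d}. \tag{6}$$
At this distance the confusion probability, roughly $e^{-r^2/(8\sigma^2)}$, equals $M^{-2/d}$.

**Theorem 5.5.** *Fix $d$ and a density $f$ satisfying the moment condition. As $M\to\infty$, uniformly over $\sigma>0$,*
$$D^*(M,\sigma)=(1+o(1))\,J_d\,M^{-2/d}\,\Phi_f\big(r(M,\sigma)\big).$$
*The function $\Phi_f$ is positive, continuous and nondecreasing. It satisfies $\Phi_f(r)\sim\kappa_d^{-2/d}r^2$ as $r\to0$, and $\Phi_f(r)\to\|f\|_*$ as $r\to\infty$.*

*Proof.* See Appendix D.

When $\sigma^2\ln M\to0$, the answer does not depend on the source:
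$$D^*(M,\sigma)\sim\frac{16J_d}{d\,\kappa_d^{2/d}}\cdot\frac{\sigma^2\ln M}{M^{2/d}}. \tag{7}$$
When $\sigma$ is fixed, it equals Zador's limit without side information. This last conclusion does not need Gaussian noise.

**Proposition 5.6.** *Let $f$ satisfy the moment condition. Replace the side information by any fixed channel for which $x\mapsto P_{X'|X=x}$ is continuous in total variation and no two of these laws are mutually singular. The least distortion with $M$ messages is then $(1+o(1))J_d\|f\|_*M^{-2/d}$.*

*Proof.* See Appendix D.4.

**Entropy Coding.** Both extreme regimes persist when the message is entropy coded.

**Theorem 5.7.** *Fix $d$ and a density $f$ with the moment condition and finite $h(X)$. Let $M\to\infty$, with $r$ given by (6). Then*
$$D^{\rm e}(M,\sigma)\sim J_d^{\rm e}M^{-2/d}\times\begin{cases}\kappa_d^{-2/d}r^2,&r\to0,\\ e^{2h(X)/d},&r\to\infty.\end{cases}$$

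*Proof.* See Appendix E.

**Compressing Several Samples Jointly.** The next result is not asymptotic. Write $R=(\ln M)/d$ for the rate per sample.

**Theorem 5.8.** *There are universal constants $c,C>0$ such that, for $X\sim\mathcal N(0,I_d)$ and all $d\ge1$, $M\ge1$ and $\sigma>0$,*
$$c\,\Psi\le D^{\rm e}(M,\sigma)\le D^*(M,\sigma)\le C\,\Psi,\qquad \Psi=d\,e^{-2R}\min\Big\{1,\ \sigma^2\Big(1+\frac Rd\Big)\Big\}.$$

*Proof.* See Appendix F.

**Remark 5.9.** The Wyner–Ziv limit for this source is $de^{-2R}\sigma^2/(1+\sigma^2)$. One-shot coding thus loses a factor of order $1+\min\{\sigma^{-2},R/d\}$. The loss stays bounded uniformly in $\sigma$ exactly when $d$ is at least proportional to $R$.

## 6 Examples

**Matching.** The packing problem is solved in the following dimensions [22–25], which makes Theorem 5.4 explicit.

| $d$ | $1$ | $2$ | $3$ | $8$ | $24$ |
|---|---|---|---|---|---|
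| $\kappa_d$ | $1$ | $2/\sqrt3$ | $\sqrt2$ | $16$ | $2^{24}$ |
| Leading term of $-\frac{\sigma^2}{\tau^2}\ln\varepsilon^*$ | $\frac\pi4M^2$ | $\frac{\pi}{2\sqrt3}M$ | $\frac{\pi}{2^{5/3}}M^{2/3}$ | $\frac\pi2M^{1/4}$ | $\pi M^{1/12}$ |

**Compression.** We have $J_1=1/12$ and $J_2=5/(18\sqrt3)$ [6]. When $M\to\infty$ and $\sigma^2\ln M\to0$, formula (7) becomes
$$D^*\sim\frac43\,\frac{\sigma^2\ln M}{M^2}\quad(d=1),\qquad D^*\sim\frac{10}9\,\frac{\sigma^2\ln M}{M}\quad(d=2).$$
Now take a Gaussian source with $d=4$, the dimension used in [1]. The optimal distortion falls asymptotically by about 6 dB per bit per sample. By Proposition 4.1, random hashing with a header of bounded entropy gains at most about 4 dB.

## 7 Conclusion

In fixed dimension with Gaussian side information, sphere packing determines the high-rate limits of exact distributed matching and of Wyner–Ziv compression. Schemes that match the PML with a random hash remain far from these limits. Our exact constants are asymptotic, and we make no claim about their accuracy at a few bits per sample. Two problems remain open: the exact entropy-coded constant when $r$ has a finite positive limit, and comparable hashes for distributions that are learned from data.

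## Appendix A. Proof of Proposition 4.1

Let $F=(X',W_0,L)$ and $p_i=\Pr(K=i\mid F)$. The hashes are independent of $(X,K,F)$.

**Part (a).** An optimal decoder chooses the largest $p_i$ among the indices with hash $V_K$, breaking ties by index. Let $i^*$ be its choice when all indices are allowed. It errs whenever $K\ne i^*$ and $V_K=V_{i^*}$. This event has probability $\varepsilon_0/M$.

**Part (b).** Rescale so that $X$ has identity covariance given $X'$, and put $A=e^{2h_0}$. By Markov's inequality, with probability at least $1/2$ the realized header has probability at least $1/A$ given $(X',W_0)$. Condition on such a value of $F$. The density of $X$ is then at most $A$ times a Gaussian density with identity covariance. Below, constants depend only on $d$ and $A$.

Let $\delta$ be the conditional distortion, and let $m_i=\mathbb E[X\mid K=i]$. The output $\hat X$ is a function of $K$ and the hashes, so
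$$\delta=\mathbb E\|X-m_K\|^2+\mathbb E\|m_K-\hat X\|^2.$$

*Step 1: Most cells are light.* Given $K=i$, the density of $X$ is at most $A(2\pi)^{-d/2}/p_i$. The Gaussian maximum entropy bound then gives $\mathbb E[\|X-m_i\|^2\mid K=i]\ge(d/e)(p_i/A)^{2/d}$. Hence $\Pr(p_K>p^*)\le1/12$ for $p^*=C\delta^{d/2}$.

*Step 2: Two distant groups of cells.* Let $q_0,q_1$ be the $1/3$ and $2/3$ quantiles of the first coordinate of $X$. That coordinate has density at most $A$, so $q_1-q_0\ge3\gamma$ with $\gamma=1/(9A)$. We may assume $\delta\le\gamma^2/12$, so that $\Pr(\|X-m_K\|>\gamma)\le1/12$. Each of the sets
$$I_0=\{i:p_i\le p^*,\ m_{i,1}\le q_0+\gamma\},\qquad I_1=\{i:p_i\le p^*,\ m_{i,1}\ge q_1-\gamma\}$$
then has mass at least $1/6$. Any output is at distance at least $\gamma/2$ from all the centroids in one of the two sets.

*Step 3: Collisions.* Put $\mu_j=\sum_{i\in I_j}p_i\mathbf 1\{V_i=1\}$. Step 2 gives $\delta\ge(\gamma^2/4)M\,\mathbb E\min(\mu_0,\mu_1)$. The variables $\mu_0,\mu_1$ are independent, with $\mathbb E\mu_j\ge1/(6M)$ and $\mathbb E\mu_j^2\le(p^*+1/M)\mathbb E\mu_j$. By Cauchy–Schwarz,
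$$\mathbb E\min(\mu_0,\mu_1)\ge\mathbb E\frac{\mu_0\mu_1}{\mu_0+\mu_1}\ge\frac{(\mathbb E\mu_0\mu_1)^2}{\mathbb E[\mu_0\mu_1(\mu_0+\mu_1)]}\ge\frac{\mathbb E\mu_0\,\mathbb E\mu_1}{2(p^*+1/M)}.$$
Thus $\delta(1+CM\delta^{d/2})\ge c$, which implies $\delta\ge c'M^{-2/(d+2)}$. Averaging over $F$ and undoing the scaling completes the proof. ∎

## Appendix B. Building Blocks

### B.1 Preliminaries

Let $B_s(u)$ be the cube of side $s$ centered at $u$, and let $\bar\psi(u)$ be the average of a function $\psi$ over it. For a density $f$, the quantity $\varpi(s)=\|f-\bar f\|_1$ tends to zero with $s$. Since $\int f\bar\psi=\int\bar f\psi$,
$$\Big|\int f\psi-\int f\bar\psi\Big|\le\|\psi\|_\infty\,\varpi(s). \tag{8}$$
If $p_x$ is the density of $\mathcal N(x,\sigma^2I_d)$, then
$$\int\min(p_x,p_{\tilde x})=2Q\big(\|x-\tilde x\|/(2\sigma)\big). \tag{9}$$
In particular, the total variation distance between these laws is at most $\|x-\tilde x\|/(\sigma\sqrt{2\pi})$.

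### B.2 Proof of Lemma 5.1

Take $r=1$. Fix $\gamma\in(0,1)$ and put $b=\gamma/(2\sqrt d)$. Choose a largest $(1+\gamma)$-separated subset of $[0,L]^d$, with $n$ points. Repeat it with period $mb\in[L+2,L+3]$ in each coordinate, where $m$ is an integer. By (1), we can choose $\gamma$ and $L$ so that
$$(mb)^d/n<(1+\epsilon)/\kappa_d.$$
The blocks of the grid of side $b$ that contain these points are at mutual distance at least one. They form a periodic pattern $S\subset(\mathbb Z/m\mathbb Z)^d$ with $|S|=n$.

Put $k=\lceil b/s\rceil$ and dilate the blocks to side $ks$. Distances do not decrease, and each block now consists of $k^d$ cubes of side $s$. Give each of the $m^d$ translates of $S$ its own $\lceil k^d/n\rceil$ colors. Every block belongs to exactly $n$ translates, so its cubes can receive distinct colors from those translates.

Two cubes of the same color lie in different blocks of one translate, and hence are at distance at least one. As $s\to0$, the number of colors is $m^d\lceil k^d/n\rceil=(1+o(1))(mb)^d/(ns^d)$. ∎

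### B.3 Proof of Lemma 5.2

Let $\ell(u)=2\sqrt{2\ln(1/u)}$ on $(0,1]$. Then
$$\int_0^1\mathbf 1\{|z|<\ell(u)/2\}\,du=e^{-z^2/2},\qquad\int_0^1\ell(u)\,du=\sqrt{2\pi}.$$
Fix $N\ge2$. For $t\in(0,1)$, put $\ell_i(t)=\ell((i-t)/N)$ and $L(t)=\sum_{i=1}^N\ell_i(t)$. Draw $T$ with density $L(t)/(N\sqrt{2\pi})$. Tile the line periodically with intervals of lengths $\ell_1(T),\dots,\ell_N(T)$, and shift the tiling uniformly over one period. Let $q(x)$ be the midpoint of the tile containing $x$.

For every $x$, the density of $q(x)-x$ is
$$\int_0^1\frac{L(t)}{N\sqrt{2\pi}}\cdot\frac1{L(t)}\sum_{i=1}^N\mathbf 1\{|z|<\ell_i(t)/2\}\,dt=\frac{e^{-z^2/2}}{\sqrt{2\pi}}.$$
Since $\ell$ is decreasing, $L(t)\ge L_N:=\sum_i\ell(i/N)$. An interval of length $s$ therefore meets at most $N(s/L_N+2)$ tiles. As $L_N/N\to\sqrt{2\pi}$, it suffices to take $N$ and then $s_0$ large. ∎

### B.4 Proof of Lemma 5.3

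Integrate $t^2\le2\|g-x\|^2+2\|g-\tilde x\|^2$ against $\min(p_x,p_{\tilde x})$ and use (9). This gives (5).

Let $G=\{x:e(x)\le a^2\}$, and take two points of $G$ at distance $t$. If $t\le\sigma$, then (5) and $Q(1/2)>0.3$ give $t<3a$. If $t>\sigma$, then (5) gives $t\ge2\sigma Q^{-1}(2a^2/\sigma^2)$. Since $6a\le\sigma$, being within distance $\sigma$ is an equivalence relation on $G$.

Choose a point $x_0$ in each class. Let $\tilde g$ be $g$ followed by projection onto the closed ball of radius $3a$ around $x_0$. Define the center of the class as $c=\mathbb E\tilde g(x_0+\sigma Z)$. It lies in that ball, so the centers form an $r_a$-separated set $C$.

For $x$ in the class, the projection fixes $x$ and does not increase distances. Hence $\|\mathbb E\tilde g(x+\sigma Z)-x\|\le\sqrt{e(x)}$. The range of $\tilde g$ has diameter at most $6a$, so
$$\|\mathbb E\tilde g(x+\sigma Z)-c\|\le6a\cdot\frac{3a}{\sigma\sqrt{2\pi}}\le\frac{8a^2}\sigma.$$
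The triangle inequality completes the proof. ∎

## Appendix C. Proof of Theorem 5.4

We use the identity $M\kappa_d(2\rho)^{-d}=\omega$. The ratio $\rho/\tau$ depends only on $d$ and $M$, and tends to infinity with $M$.

**Upper Bound.** Choose $\epsilon$ with $(1+\epsilon)^{d+1}(1-\eta)^d\le1$. Apply independent copies of Lemma 5.2, scaled by $\tau$, to the coordinates of $x$. This gives $Y_A\sim\mathcal N(x,\tau^2I_d)$. On a cube of side $s=s_0\tau$ there are at most $(1+\epsilon)^d\omega s^d$ possible outputs, and both parties can list them from $W$.

For large $M$, color these cubes by Lemma 5.1 with separation $2(1-\eta)\rho$. The number of pairs of a color and a rank is at most
$$(1+\epsilon)^{d+1}\omega\,\big(2(1-\eta)\rho\big)^d/\kappa_d\le M.$$
If $\sigma\|Z\|<(1-\eta)\rho$, the nearest cube of the received color is the correct one, and then $Y_B=Y_A$.

**Lower Bound.** The worst-case problem is invariant under scaling $\tau$ and $\sigma$ together. It therefore suffices to prove the bound on average for a fixed density $f$ and small $\rho$.

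Choose $\theta\in(0,1)$ with $e^{-\theta^2/2}>(1+\eta/2)^{-d}$. Let $\beta$ be $\omega$ times the volume of a ball of radius $\theta\tau$. Both $\beta$ and
$$c=\tfrac12\beta\big(e^{-\theta^2/2}-(1+\eta/2)^{-d}\big)$$
depend only on $d$ and $\eta$. Take $M_0$ so large that $2\tau\le\eta\rho$. Put $q_0=Q((1+\eta)\rho/\sigma)$ and
$$m(v,w,x,y)=\Pr\big(g(v,w,x+\sigma Z)\ne y\big).$$
The mismatch probability equals $\mathbb E\,m(V,W,X,Y_A)$.

*Step 1: Reliable outputs form packings.* Let $C_{v,w}$ consist of those $y$ for which some $x$ has $\|x-y\|\le\theta\tau$ and $m(v,w,x,y)<q_0$. Take distinct $y,\tilde y\in C_{v,w}$, with witnesses $x,\tilde x$. The decoder cannot output both values, so (9) gives $2Q(\|x-\tilde x\|/(2\sigma))<2q_0$. Hence $\|x-\tilde x\|>2(1+\eta)\rho$, and $C_{v,w}$ is $(2+\eta)\rho$-separated.

*Step 2: These packings cover too little volume.* Let $A_w$ be the union of the closed balls of radius $\theta\tau$ around the points of $\bigcup_vC_{v,w}$. Fix $s$. By (1), as $\rho\to0$, the fraction of any cube of side $s$ that $A_w$ covers is at most
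$$(1+o(1))\,M\kappa_d\big((2+\eta)\rho\big)^{-d}\,\beta/\omega=(1+o(1))(1+\eta/2)^{-d}\beta.$$
This is uniform in $w$ and in $M\ge M_0$. Choosing $s$ and then $\rho_0$ small, (8) gives $\Pr(X\in A_w)\le(1+\eta/2)^{-d}\beta+c$ for every $w$.

*Step 3: Exactness.* Since $Y_A-X\sim\mathcal N(0,\tau^2I_d)$, the event $\|Y_A-X\|\le\theta\tau$ has probability at least $e^{-\theta^2/2}\beta$. On this event, $m(V,W,X,Y_A)<q_0$ implies $X\in A_W$. So $m(V,W,X,Y_A)\ge q_0$ with probability at least $c$, and the mismatch probability is at least $cq_0$.

Finally, $\ln Q(u)$ and $\ln\Pr(\|Z\|\ge u)$ are both asymptotic to $-u^2/2$. Letting $\eta\to0$ gives the exponent $\rho^2/(2\sigma^2)=\frac{\pi\tau^2}{4\sigma^2}(\kappa_dM)^{2/d}$. ∎

## Appendix D. Proof of Theorem 5.5

### D.1 Properties of $\Phi_f$

The sets $\Lambda(r)$ are convex, decrease with $r$, and contain every probability density. So $\Phi_f$ is nondecreasing.

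**Large $r$.** For every Borel set $B$ with $0<\int_B\lambda<\infty$, Hölder's inequality gives
$$\|f\mathbf 1_B\|_*\le\Big(\int_B\lambda\Big)^{2/d}\int_Bf\lambda^{-2/d}. \tag{10}$$
If $B$ has diameter less than $r$, then $\int_B\lambda\le1$, so $\Phi_f(r)\ge\|f\mathbf 1_B\|_*$. The probability density proportional to $f^{d/(d+2)}$ gives $\Phi_f(r)\le\|f\|_*$. Hence $\Phi_f(r)\to\|f\|_*$, and we denote this limit by $\Phi_f(\infty)$.

**Small $r$.** A uniformly shifted periodic packing has constant intensity, which can be arbitrarily close to $\kappa_dr^{-d}$. Thus $\Phi_f(r)\le\kappa_d^{-2/d}r^2$.

For the lower bound, fix $s,\eta>0$ and put $b=\mathsf P(s/r)/s^d$. Every $\lambda\in\Lambda(r)$ has $\bar\lambda\le b$. By Jensen's inequality, $\psi=(\lambda/b+\eta)^{-2/d}$ has $\bar\psi\ge(1+\eta)^{-2/d}$. Then (8) gives
$$b^{2/d}\Phi_f(r)\ge(1+\eta)^{-2/d}-\eta^{-2/d}\varpi(s).$$
Let $r\to0$, so that $b\sim\kappa_dr^{-d}$. Then let $s\to0$ and $\eta\to0$. This proves the stated asymptotics, and positivity follows by monotonicity.

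**Continuity.** Let $\lambda_0$ be the probability density proportional to $(1+\|x\|)^{-d(2+\alpha)/2}$, and put $u_0=\lambda_0^{-2/d}$. The moment condition gives $\int fu_0<\infty$. For $\lambda\in\Lambda(r)$ and $\theta>0$, the mixture $\mu=(\lambda+\theta\lambda_0)/(1+\theta)$ lies in $\Lambda(r)$. Its dilation $t^{-d}\mu(x/t)$ lies in $\Lambda(tr)$. With $f_t(x)=t^df(tx)$, this yields
$$\Phi_f(tr)\le t^2(1+\theta)^{2/d}\Big[\Phi_f(r)+\theta^{-2/d}\int|f_t-f|\,u_0\Big].$$
The integral tends to zero as $t\to1$, by continuity of dilations in $L^1(u_0)$. The bound is uniform in $r$, so monotonicity gives continuity from both sides.

**Truncation.** Define $\Phi_f^\eta(r)=\inf_{\lambda\in\Lambda(r)}\int f(\lambda+\eta)^{-2/d}$. The same mixture gives
$$\Phi_f(r)\le(1+\theta)^{2/d}\Big[\Phi_f^\eta(r)+\theta^{-2/d}\int_{\{\theta\lambda_0<\eta\}}fu_0\Big].$$
Therefore $\Phi_f^\eta(r)\to\Phi_f(r)$ as $\eta\to0$.

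To prove uniformity in $\sigma$, it now suffices to treat sequences with $M\to\infty$ and $r=r(M,\sigma)\to r_*\in[0,\infty]$.

### D.2 Converse

Put $\Delta=M^{-1/d}\min(r,1)$. By (6), $\Delta/\sigma\le4M^{-1/d}\sqrt{(\ln M)/d}$. Since $Q^{-1}(p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$, the separation in Lemma 5.3 satisfies
$$r_a\ge(1-o(1))\,r\qquad\text{whenever }a/\sigma\le M^{-1/d+o(1)}. \tag{11}$$
Fix constants $A,s>0$ and put $a=A\Delta$. Fix a value of $W$ and let $D$ be the conditional distortion. All estimates below are uniform in the scheme and in this value.

*Step 1: Extract a quantizer.* Apply Lemma 5.3 to the decoder of each message $v$. This gives a risk function $e_v$ and a set $C_v$, with $D=\mathbb E\,e_V(X)$. Let $\mathcal C$ be the union of the sets $C_v$ and the lattice $(a/\sqrt d)\mathbb Z^d$. Put $\psi(x)=\operatorname{dist}(x,\mathcal C)^2$, so that $\psi\le a^2$.

For all $v$ and $x$ we have $\sqrt{\psi(x)}\le\sqrt{e_v(x)}+8a^2/\sigma$. This follows from the lemma if $e_v(x)\le a^2$, and from $\psi\le a^2$ otherwise. Hence
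$$\int f\psi\le\big(\sqrt D+o(\Delta)\big)^2.$$

*Step 2: Count its points locally.* Put $s'=s+2a$ and
$$\lambda(u)=\frac1{M(s')^d}\sum_{v=1}^M|C_v\cap B_{s'}(u)|.$$
This is the intensity of a uniformly chosen $C_v$, shifted uniformly over $B_{s'}(0)$. So $\lambda\in\Lambda(r_a)$.

For $x\in B_s(u)$, a nearest point of $\mathcal C$ lies in $B_{s'}(u)$. That cube contains at most $(2s'\sqrt d/a)^d$ lattice points. With $\eta=(2\sqrt d/A)^d$, inequality (3) gives
$$\bar\psi(u)\ge J_d(s/s')^2M^{-2/d}\big(\lambda(u)+\eta\min(r,1)^{-d}\big)^{-2/d}.$$
Together with Step 1 and (8), this yields
$$\big(\sqrt D+o(\Delta)\big)^2+A^2\Delta^2\varpi(s)\ge(1-o(1))J_dM^{-2/d}\int f\big(\lambda+\eta\min(r,1)^{-d}\big)^{-2/d}. \tag{12}$$

*Step 3: Take limits.* Suppose that $r_*>0$, and fix $0<r'<r_*$. By (11), the integral in (12) is eventually at least $\Phi_f^{\eta'}(r')$, where $\eta'=\eta\min(r',1)^{-d}$. Let $M\to\infty$, $s\to0$, $A\to\infty$ and $r'\uparrow r_*$, in this order. We obtain $\liminf M^{2/d}D^*\ge J_d\Phi_f(r_*)$.

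If $r_*=0$, then (1) and (11) give $\lambda\le(1+o(1))\kappa_dr^{-d}$ everywhere. The right side of (12) is thus at least $(1-o(1))J_d\Delta^2(\kappa_d+\eta)^{-2/d}$. Letting $M\to\infty$, $s\to0$ and $A\to\infty$ gives $\liminf D^*/\Delta^2\ge J_d\kappa_d^{-2/d}$.

### D.3 Achievability

If $r_*=\infty$, ignore the side information and use (2). Otherwise fix $\epsilon\in(0,1/2)$.

*Step 1: The cost of choosing a wrong cube.* In the schemes below, a message is compatible with a family of cubes and specifies one codeword in the closure of each. The cubes have diameter at most $r/2$ and mutual distance at least $(1+\epsilon)r$. The decoder uses the cube nearest to $X'$.

A wrong choice requires $\sigma\|Z\|\ge(1+\epsilon)r/2$. The error is then at most $2\sigma\|Z\|+r/2\le3\sigma\|Z\|$. Wrong choices therefore add at most
$$9\sigma^2\,\mathbb E\Big[\|Z\|^2;\ \|Z\|\ge2(1+\epsilon)\sqrt{(\ln M)/d}\Big]=\sigma^2M^{-2(1+\epsilon)^2/d+o(1)}=o(r^2M^{-2/d})$$
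to the distortion.

*Step 2: The case $r_*=0$.* Put $r'=(1+\epsilon)r$. For a small fixed $s$, Lemma 5.1 colors the cubes of side $sr'$ with $\chi\le(1+\epsilon)/(\kappa_ds^d)$ colors and separation $r'$. Shift the grid by a shared uniform dither, so that the position of $X$ within its cube is uniform.

Send the color, together with the index given by an optimal $\lfloor M/\chi\rfloor$-point quantizer for the uniform law on a cube. By (2) and Step 1, the distortion is at most
$$(1+o(1))(1+\epsilon)^{2+2/d}J_d\,\kappa_d^{-2/d}r^2M^{-2/d}.$$

*Step 3: The case $0<r_*<\infty$.* Choose $\lambda\in\Lambda((1+3\epsilon)r_*)$ with $\int f\lambda^{-2/d}<\infty$, and let $\Pi$ be a corresponding random set. Partition a large box $\Omega$ into cubes of diameter at most $\epsilon r_*/2$. Let $S$ be the random family of those cubes that meet $\Pi$. Its members are at mutual distance at least $(1+2\epsilon)r_*$, which eventually exceeds $(1+\epsilon)r$. Each cube holds at most one point, so $\Pr(B\in S)=\int_B\lambda$.

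Give each of the finitely many possible families $S_0$ its own $\lfloor(1-\epsilon)M\Pr(S=S_0)\rfloor$ messages. A cube $B$ may use the messages of every family that contains it. It thus has $N_B=(1-\epsilon)M\int_B\lambda-O(1)$ messages, which label an optimal $N_B$-point quantizer for $f\mathbf 1_B$. If $\int_Bf>0$, then $\int_B\lambda>0$, and (2) and (10) bound the distortion of this quantizer by
$$(1+o(1))J_d\big((1-\epsilon)M\big)^{-2/d}\int_Bf\lambda^{-2/d}.$$
Use a further $\lfloor\epsilon M\rfloor$ messages for an ordinary quantizer outside $\Omega$. By (2), it contributes $(J_d\|f\mathbf 1_{\Omega^c}\|_*+o(1))(\epsilon M)^{-2/d}$.

Sum these terms and apply Step 1. Let $M\to\infty$ and $\Omega\uparrow\mathbb R^d$, and then optimize over $\lambda$. This gives
$$\limsup M^{2/d}D^*\le(1-\epsilon)^{-2/d}J_d\,\Phi_f\big((1+3\epsilon)r_*\big).$$
Letting $\epsilon\to0$ in Steps 2 and 3 completes the proof. ∎

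### D.4 Proof of Proposition 5.6

The upper bound is (2). For the lower bound, fix a value of $W$, a closed ball $\Omega$ and $a=AM^{-1/d}$. By compactness, any two laws $P_{X'|X=x}$ with inputs in $\Omega$ have total variation distance at most $1-\beta$, for some $\beta>0$.

Let $e_v(x)$ be the risk of the decoder of message $v$. The argument for (5) shows that $\{x\in\Omega:e_v(x)\le a^2\}$ has diameter at most $2a/\sqrt\beta$. Define one center for this set as in Appendix B.4, projecting onto a ball of that radius. By uniform continuity in total variation, each $x$ in the set is within $\sqrt{e_v(x)}+o(a)$ of the center.

To these centers, add the $O(MA^{-d})$ points of $(a/\sqrt d)\mathbb Z^d$ that lie within distance $a$ of $\Omega$. As in Step 1 of Appendix D.2, the resulting quantizer has distortion at most $(\sqrt D+o(a))^2$ for $f\mathbf 1_\Omega$. It has at most $M(1+O(A^{-d}))$ points. Apply (2), and then let $A\to\infty$ and $\Omega\uparrow\mathbb R^d$. ∎

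## Appendix E. Proof of Theorem 5.7

**Achievability.** If $r\to\infty$, ignore the side information and use [7]. If $r\to0$, use Step 2 of Appendix D.3 with an asymptotically optimal quantizer of entropy at most $\ln(M/\chi)$ on the cube. The message has entropy at most $\ln M$, and $J_d^{\rm e}$ replaces $J_d$.

**Converse.** Fix $\epsilon\in(0,1)$, and let $\Delta^2$ be $1-\epsilon$ times the claimed distortion. Suppose that schemes achieve distortion at most $\Delta^2$ along a sequence. By averaging, there is a value of $W$ whose conditional distortion $D$ and conditional message entropy satisfy
$$\tfrac d2(D/\Delta^2-1)+H(V)\le\ln M.$$
Condition on this value. In particular, $D=O(\Delta^2\ln M)$.

*Step 1: Extract a quantizer.* Apply Lemma 5.3 to every message with $a=\Delta\ln^2M$. Then (11) holds. The event $E=\{e_V(X)>a^2\}$ has probability $O(\ln^{-3}M)$. Let $\hat X$ be a nearest point to $X$ in $C_V$ off $E$, and a nearest point in $\Delta\mathbb Z^d$ on $E$. For large $M$, both cases give $\|X-\hat X\|\le\sqrt{e_V(X)}+8a^2/\sigma$. Since $a^2/\sigma\le\Delta M^{-1/d+o(1)}$,
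$$\mathbb E\|X-\hat X\|^2\le D+o(\Delta^2).$$

*Step 2: Bound its entropy.* Fix $s$, and let $T$ be the point of $s\mathbb Z^d$ nearest to $X$. Given $(V,T)$ and $E^c$, the point $\hat X$ has at most $\mathsf P((s+4a)/r_a)$ possible values. This is at most $N_1$, where
$$N_1=(1+o(1))\kappa_d(s/r)^d\quad\text{if }r\to0,\qquad N_1=1\quad\text{if }r\to\infty.$$
Given $(V,T)$ and $E$, it has at most $(s/\Delta+2)^d=O(MN_1)$ possible values. Since $H(\mathbf 1_E)$ and $\Pr(E)\ln M$ tend to zero,
$$H(\hat X)\le H(V)+H(T)+\ln N_1+o(1).$$

*Step 3: Compare with the quantization limit.* By (4),
$$h(X)+\tfrac d2\ln(J_d^{\rm e}/\Delta^2)\le\ln M+H(T)+\ln N_1+o(1).$$
Under our assumptions, $H(T)+d\ln s\to h(X)$ as $s\to0$, and $H(T)\to0$ as $s\to\infty$. Use the first limit when $r\to0$ and the second when $r\to\infty$. In each case the inequality reduces to $-\frac d2\ln(1-\epsilon)\le0$, a contradiction. ∎

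## Appendix F. Proof of Theorem 5.8

### F.1 Lower Bound

Consider a scheme with $H(V|W)\le dR$ and distortion $D$. The usual inequality $dR\ge h(X|X')-\frac d2\ln(2\pi eD/d)$ gives $D\ge\frac12de^{-2R}\min(1,\sigma^2)$. It remains to show, for $R>0$ and a universal $c>0$, that
$$D>d\Delta^2,\qquad\text{where }\Delta^2=c\,b^2e^{-2R},\quad b=\min\{1,\sigma\sqrt{R/d}\}.$$

Suppose not. Let $T$ be the cell containing $X$ in a grid of side $b$. Let $\tilde X$ be a conditionally independent copy of $X$ given $(V,W,T)$. Put $\xi=X-\tilde X$ and $t=\|\xi\|$. Then $\xi\in[-b,b]^d$ and $t\le\sigma\sqrt R$. By (5), $\mathbb E[t^2Q(t/(2\sigma))]\le2D$.

For $u\ge0$ we have $Q(u)\ge e^{-u^2}/3$, by inserting $(u+z)^2\le2u^2+2z^2$ in the Gaussian integral. Using also $Q(1/2)>0.3$, we get
$$\mathbb E[t^2;\,t\le\sigma]\le7d\Delta^2,\qquad p:=\Pr(t>\sigma)\le6cRe^{-7R/4}.$$
Bound $h(\xi)$ by its cross-entropy with the equal mixture of $\mathcal N(0,\Delta^2I_d)$ and the uniform law on $[-b,b]^d$. Use the first component when $t\le\sigma$ and the second otherwise. For small universal $c$, this gives
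$$h(\xi)\le\ln2+\frac d2\ln(2\pi\Delta^2)+\frac{7d}2+\frac{pd}2\Big(2R+\ln\frac1c\Big)\le\frac d2\ln(2\pi\Delta^2)+5d.$$

On the other hand, $H(T)+d\ln b$ is the entropy of a vector drawn uniformly from the cell of $X$. Each of its coordinates has second moment at most $(1+b)^2\le4$. So $H(T)+d\ln b\le h(X)+d\ln2$, and
$$h(\xi)\ge h(X\mid V,W,T)\ge h(X)-dR-H(T)\ge d\ln b-dR-d\ln2.$$
The two bounds give $-\ln2\le\frac12\ln(2\pi c)+5$. This is false for small $c$.

### F.2 Upper Bound

If $e^R<16$, outputting the better of $0$ and $X'$ suffices. Assume from now on that $e^R\ge16$.

**Without Side Information.** For $k\ge1$, put $\Delta_k=3\cdot2^{k+1}k\sqrt d\,e^{-R}$. If $\Delta_k\le k\sqrt d$, a volume argument covers the centered ball of radius $k\sqrt d$ by at most $(3k\sqrt d/\Delta_k)^d=M2^{-(k+1)d}$ balls of radius $\Delta_k$. Otherwise the origin alone suffices. In total we use at most $1+M/2\le M$ centers. Chernoff's bound gives $\Pr(\|X\|\ge j\sqrt d)\le\sqrt2e^{-j^2/4}$, so the distortion is at most
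$$\sum_{k\ge1}\Delta_k^2\sqrt2\,e^{-(k-1)^2/4}\le C\,d\,e^{-2R}.$$

**With Side Information.** Put $u^2=8(d+R)$, $r_0=4\sigma u$ and $\Delta=4r_0e^{-R}$, so that $\Delta\le r_0/4$. Take a maximal $\Delta$-separated subset of $\mathbb R^d$. Every point of space is within $\Delta$ of it. A closed ball of radius $r_0$ contains at most $(1+2r_0/\Delta)^d\le M$ of its points. Greedy coloring with $M$ colors therefore keeps points of equal color more than $r_0$ apart.

The encoder sends the color of the point nearest to $X$. The decoder outputs the point of that color nearest to $X'$. A wrong choice requires $\|Z\|\ge u$, and it causes error at most $2\sigma\|Z\|+\Delta\le3\sigma\|Z\|$. Since $\mathbb E[\|Z\|^2e^{\|Z\|^2/4}]=2d\cdot2^{d/2}$, the distortion is at most
$$\Delta^2+18d\,2^{d/2}\sigma^2e^{-u^2/4}\le C\sigma^2(d+R)e^{-2R}.$$
The better of the two schemes has distortion at most $C\Psi$. ∎
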